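# A Short Proof of the Achievability Region of the Single-Serving Quantum Broadcast Channel with Confidential Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender uses a finite-dimensional quantum broadcast channel once, with a limited supply of dummy randomness, to transmit a common, a private and a confidential message. Salek, Hsieh and Fonollosa gave an achievability region for this task. We give a short, self-contained proof of their theorem, with the same rates and error parameter, over the whole stated range of parameters. Each receiver performs one pretty good measurement, whose error is bounded by expanding squares. Secrecy follows from an explicit decomposition of a state and a variance computation. Position-based decoding, convex splitting, the Hayashi–Nagaoka inequality and gentle measurement are not needed. Secrecy holds for every common message, even when it is measured against the third party's actual average state. For this stricter criterion, and for rates that are logarithms of integers, we also give a brief proof of their converse region.

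## I. Introduction

Suppose that a message must reach one receiver while a second receiver, who listens to the same transmission, learns almost nothing about it. This is Wyner's wiretap channel [1]. Csiszár and Körner [2] added a common message that both receivers decode. In both models the sender buys secrecy with local randomness. Watanabe and Oohama [3] determined how much randomness is needed when a private message, which carries no secrecy requirement, may stand in for part of it. They used the three-layer code of Chia and El Gamal [4].

Quantum wiretap channels were first treated in [5], [6]. In the one-shot regime, Wang and Renner [7] related reliable transmission to hypothesis testing. Wilde [8] obtained secret transmission from position-based decoding [9] and the convex-split lemma [10]. Salek, Hsieh and Fonollosa [11] then carried the problem of [3] over to one use of a quantum broadcast channel. Their main theorem is an achievability region for the four rates. Its proof develops conditional forms of the tools in [9], [10], decodes in two stages using the Hayashi–Nagaoka inequality and gentle measurement, and finally removes the shared randomness.

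We know of no later proof of that theorem by a different method, but its ingredients have become simpler. Cheng [12] bounded the error of the pretty good measurement directly by binary tests; see also Beigi and Gohari [13]. To combine non-commuting tests in one decoder, Wilde [14] joined this bound to Sen's tilting construction [15], which works on an enlarged Hilbert space. For secrecy, there are covering bounds in terms of hypothesis testing by Shen, Gao and Cheng [16] and, without pinching, by Wilde [17]. A proof assembled from these results would still use tilting or a second measurement, as well as a conversion between one-shot entropies.

Our proof needs none of these steps. We keep the layered code and the rate transfers of [3], [4], [11], and analyze them with three elementary lemmas.

- Lemma 1 is a quadratic variant of Cheng's bound. Its Cauchy–Schwarz argument is in the manner of Barnum and Knill [18] and of [14, Lemma 2.1].
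- Lemma 2 treats a nested product of tests, of the kind used by Savov and Wilde [19], by the telescoping behind the union bounds of Sen [20] and Gao [21]. We insert a resolvent in the product. The remainder that telescoping would discard then pays for all the wrong codewords in the correct cloud. We have not seen this device elsewhere.
- Lemma 3 is a second-moment argument, as in Renner's privacy amplification [22]. Regula and Tomamichel [23] showed that such arguments improve when a state is approximated by a Hermitian operator that need not be positive, and that the purified distance then enters squared. We write down such an operator explicitly.

Two further points are needed for the theorem as stated. The final selection step in [11] requires $3\varepsilon'^{3/4}+2\varepsilon'^{1/4}+4\varepsilon''^{3/4}+2\varepsilon''^{7/4}<1$, which holds on only part of the stated range. It also does not control all common messages at once. We settle both points by a small change to the encoder.

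Section II collects the definitions and the three lemmas, and Section III describes the task and the results. Achievability is proved in Section IV and the converse in Section V. Section VI concludes, and the appendix proves the lemmas. We do not revisit the asymptotic results of [11].

## II. Miscellaneous Definitions

Alphabets are finite, Hilbert spaces are finite dimensional, and logarithms are binary. Inverses are taken on the support. A *test* is an operator $T$ with $0\le T\le \mathbb 1$. We write $|Y|^2=Y^\dagger Y$ and $\operatorname{Re}Y=(Y+Y^\dagger)/2$.

The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and the purified distance is $\mathrm P=\sqrt{1-F^2}$. Besides Hölder's inequality for Schatten norms, the achievability proof uses one textbook fact: $F$ does not decrease when a channel is applied to both arguments [24].

Consider a classical-quantum (cq) state and its conditionally independent version,
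$$
\rho^{UVC}=\sum_{u,v}p(u,v)\,|u,v\rangle\langle u,v|\otimes\rho_{uv},\qquad
\rho^{V-U-C}=\sum_{u,v}p(u,v)\,|u,v\rangle\langle u,v|\otimes\rho_{u},\tag{1}
$$
where $\rho_u=\sum_v p(v|u)\rho_{uv}$. Let $\theta\in(0,1)$.

**Definition 1** (Hypothesis testing conditional mutual information [7], [15]).
$$
I_{\mathrm H}^{\theta}(V;C|U)_\rho=-\log\min\{\operatorname{Tr}Q\rho^{V-U-C}:\ Q\text{ a test},\ \operatorname{Tr}Q\rho^{UVC}\ge1-\theta\}.
$$
Constant $U$ gives $I_{\mathrm H}^\theta(V;C)_\rho$. Both traces involve only the diagonal blocks $Q_{uv}=\langle u,v|Q|u,v\rangle$, which are tests on $C$.

**Definition 2** (Smooth conditional max-informations [11]). The quantity $\widetilde I_{\max}^{\theta}(V;C|U)_\rho$ is the least $\log\lambda$ for which some state $\rho'=\sum_u p'(u)|u\rangle\langle u|\otimes\rho_u'^{VC}$ with $\mathrm P(\rho',\rho^{UVC})\le\theta$ satisfies
$$
\rho'\le\lambda\sum_u p'(u)\,|u\rangle\langle u|\otimes\rho_u'^{V}\otimes\rho_u.\tag{2}
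$$
Taking traces shows that it is nonnegative. The quantity $D_{\max}^\theta(V;C|U)_\rho$ is defined in the same way, with $\rho'\le\lambda\rho^{V-U-C}$ in place of (2).

**Lemma 1** (Packing). *Let $\omega_i\ge0$ be finitely many operators whose sum $S$ has trace one. Let $\Lambda_i=S^{-1/2}\omega_iS^{-1/2}$ be their pretty good measurement. For all Hermitian $H_i$,*
$$
1-\sum_i\operatorname{Tr}\omega_i\Lambda_i\le\sum_i\operatorname{Tr}\omega_i\Big[(\mathbb 1-H_i)^2+\sum_{j\ne i}H_j^2\Big].
$$

**Lemma 2** (Product of tests). *For tests $T,W,Q$,*
$$
(\mathbb 1-TWQWT)^2+T(W-W^2)T\le2(\mathbb 1-T)+2(\mathbb 1-W)+(\mathbb 1-Q).
$$

**Lemma 3** (Covering). *For the state in (1), let $\log\lambda=\widetilde I_{\max}^\theta(V;C|U)_\rho$. Let $U_1,\dots,U_N$ each have law $p(u)$; they may be dependent. Give each index $l$ in a finite set a parent $\pi(l)\in\{1,\dots,N\}$ and a weight $w_l\in[0,w]$, with $\sum_l w_l=1$. Given $U_1,\dots,U_N$, let the $V_l$ be independent with laws $p(\cdot|U_{\pi(l)})$. Then*
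$$
\mathbb E\,\frac12\Big\|\sum_l w_l\big(\rho_{U_{\pi(l)}V_l}-\rho_{U_{\pi(l)}}\big)\Big\|_1\le\theta^2+\sqrt{\lambda Nw/3}.
$$

## III. Information-Processing Task, Code Definition and Main Results

A channel $\mathcal N^{A\to BC}$ connects Alice to Bob, who receives $B$, and to Charlie, who receives $C$. Alice holds a common message $M_0$, a private message $M_1$, a confidential message $M_s$ and a dummy message $M_d$. They are independent, and $M_i$ is uniform on $\{1,\dots,n_i\}$, where $n_i=\lfloor2^{R_i}\rfloor$ and $R_i\ge0$.

**Definition 3.** A one-shot code consists of:

- an input state on $A$ for each $m=(m_0,m_1,m_s,m_d)$;
- a measurement on $B$ that outputs $(\hat M_0,\hat M_1,\hat M_s)$ or a failure symbol;
- a measurement on $C$ that outputs $\tilde M_0$ or a failure symbol.

Let $\rho^C_{m_0,m_s}$ be Charlie's state averaged over $M_1$ and $M_d$. The performance of the code is measured by
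$$
P_{\rm error}=\Pr\{(\hat M_0,\hat M_1,\hat M_s)\ne(M_0,M_1,M_s)\ \text{or}\ \tilde M_0\ne M_0\},
$$
$$
P_{\rm secrecy}(m_0)=\frac1{n_s}\sum_{m_s}\frac12\big\|\rho^C_{m_0,m_s}-\sigma^C_{m_0}\big\|_1 .
$$
In [11], $\sigma^C_{m_0}$ may be any state that does not depend on $m_s$. Throughout this paper we require it to be Charlie's actual average state,
$$
\sigma^C_{m_0}=\frac1{n_s}\sum_{m_s}\rho^C_{m_0,m_s}.\tag{3}
$$
A rate quadruple is *$\varepsilon$-achievable* if some code has $P_{\rm error}\le\varepsilon$ and $P_{\rm secrecy}(m_0)\le\varepsilon$ for every $m_0$. Any such quadruple belongs to the region $\mathcal R^\varepsilon(\mathcal N)$ of [11].

A distribution $p(u,v)p(x|v)$ and input states $\rho_x^A$ determine the state
$$
\rho^{UVXBC}=\sum_{u,v,x}p(u,v)p(x|v)\,|u,v,x\rangle\langle u,v,x|\otimes\mathcal N(\rho_x^A).\tag{4}
$$
Subscripts denote conditioning, as in $\rho^B_u$, $\rho^B_v$ and $\rho^B_x$.

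**Theorem 1** (Achievability Region; [11, Theorem 1]). *Let $0<3\varepsilon'+2\sqrt{\varepsilon'}<1$, $\ 0<\delta_1,\delta_2,\delta_3<\varepsilon'$, $\ 0<\varepsilon''<\sqrt2-1$ and $0<\eta<\varepsilon''^2$. Put $\varepsilon=\max\{\sqrt[4]{\varepsilon'},\sqrt[4]{\varepsilon''}\}$. For any state (4), define*
$$
\begin{aligned}
\alpha&=\min\Big\{I_{\mathrm H}^{\varepsilon'-\delta_1}(U;B)_\rho-\log\tfrac{4\varepsilon'}{\delta_1^2},\ \ I_{\mathrm H}^{\varepsilon'-\delta_2}(U;C)_\rho-\log\tfrac{4\varepsilon'}{\delta_2^2}\Big\},\\
\beta&=I_{\mathrm H}^{\varepsilon'-\delta_3}(V;B|U)_\rho-\log\tfrac{4\varepsilon'}{\delta_3^2},\\
\gamma_1&=\widetilde I_{\max}^{\varepsilon''}(V;C|U)_\rho+2\log\tfrac1\eta,\qquad
\gamma_2=\widetilde I_{\max}^{\varepsilon''}(X;C|V)_\rho+2\log\tfrac1\eta .
\end{aligned}
$$
*Then every rate quadruple satisfying*
$$
R_0\le\alpha,\quad R_0+R_1+R_s\le\alpha+\beta,\quad R_s\le\beta-\gamma_1,\quad R_1+R_d\ge\gamma_1+\gamma_2,\quad R_d\ge\gamma_2\tag{5}
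$$
*is $\varepsilon$-achievable.*

The choice (3) makes Theorem 1 stronger than its counterpart in [11]. In the following companion result it is a restriction, and we make no converse claim for arbitrary $\sigma^C_{m_0}$.

**Theorem 2** (Converse Region; cf. [11, Theorem 2]). *Let $\varepsilon\in(0,\frac14]$. Suppose that all $2^{R_i}$ are integers and that the quadruple is $\varepsilon$-achievable with the reference states (3). Then (5) holds for some state (4), with $\alpha,\beta,\gamma_1,\gamma_2$ replaced by*
$$
\begin{aligned}
\bar\alpha&=\min\{I_{\mathrm H}^\varepsilon(U;B)_\rho,\ I_{\mathrm H}^\varepsilon(U;C)_\rho\},&
\bar\beta&=I_{\mathrm H}^\varepsilon(V;B|U)_\rho,\\
\bar\gamma_1&=D_{\max}^{\sqrt{2\varepsilon}}(V;C|U)_\rho,&
\bar\gamma_2&=D_{\max}^{\sqrt{2\varepsilon}}(X;C|V)_\rho .
\end{aligned}
$$

## IV. Achievability

We build one random code directly for the given quadruple. If the private message is large, part of it moves into the first layer. If it is small, part of the dummy message moves into the second layer.

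**Sizes of the layers:** Put
$$
a=2^\alpha,\qquad b=2^\beta,\qquad c=\tfrac12\,2^{\gamma_1},\qquad d=\tfrac{33}{34}\,2^{\gamma_2}.
$$
The two prefactors only absorb rounding. Since $2^{\gamma_1},2^{\gamma_2}\ge\eta^{-2}>33$, we have $c,d\ge2$ and $n_d\ge33$, and so $n_d\ge\frac{33}{34}2^{R_d}$. Also $n_1\ge\frac12 2^{R_1}$. Hence (5) gives
$$
n_0\le a,\qquad n_0n_1n_s\le ab,\qquad cn_s\le b,\qquad n_1n_d\ge cd,\qquad n_d\ge d.\tag{6}
$$
Let $J=\lceil n_1n_s/b\rceil$ and $K=\lceil c/n_1\rceil$. We claim that
$$
n_0J\le2a,\qquad n_sK\Big\lceil\frac{n_1}J\Big\rceil\le2b,\qquad \frac{J\lceil n_d/K\rceil}{n_1n_d}\le\frac2c,\qquad \frac K{n_d}\le\frac2d.\tag{7}
$$
The first and last bounds follow from (6) and $\lceil t\rceil\le\max\{1,2t\}$. In particular $K\le n_d$. The middle two follow in each of two cases.

- If $n_1\ge c$, then $K=1$, $\ \lceil n_1/J\rceil\le\lceil b/n_s\rceil\le2b/n_s$, and $J\le\lceil n_1/c\rceil\le2n_1/c$.
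- If $n_1<c$, then $J=1$, $\ c\le n_1K\le2c$, and $\lceil n_d/K\rceil\le2n_d/K$.

**Codebook generation:** Draw three layers. The entries of each layer are independent given the earlier layers:
$$
\begin{aligned}
U(m_0,j)&\sim p(u), &&j\in\mathbb Z_J,\\
V(m_0,m_1,m_s,k)&\sim p\big(v\,\big|\,U(m_0,\,m_1\bmod J)\big), &&k\in\mathbb Z_K,\\
X(m_0,m_1,m_s,m_d)&\sim p\big(x\,\big|\,V(m_0,m_1,m_s,\,m_d\bmod K)\big).
\end{aligned}
$$
Call the indices of the first layer *clouds* and those of the second layer *satellites*. By (7) there are at most $2a$ clouds, each with at most $2b$ satellites. Every $m$ lies under one satellite and one cloud, and its three codewords have joint law $p(u,v)p(x|v)$.

**Encoding:** Alice sends $\rho^A_{X(m)}$.

**Decoding:** Bob identifies the satellite $i$ by the pretty good measurement of the operators
$$
\omega_i=\frac1{n_0n_1n_sn_d}\sum_{m\text{ under }i}\rho^B_{X(m)}.
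$$
This gives him $(m_0,m_1,m_s)$. Charlie identifies the cloud, and hence $m_0$, by the corresponding measurement on $C$.

**Analysis of the probability of error:** Let $(U,V,X)\sim p$. Since $\delta_i^2/(4\varepsilon')\le\delta_i/4$, Definition 1 provides tests $T_u$ and $Q_{uv}$ on $B$, and $T'_u$ on $C$, such that
$$
\begin{aligned}
\mathbb E\operatorname{Tr}\rho^B_X(\mathbb 1-T_U)&\le\varepsilon'-\delta_1,&\qquad \mathbb E\operatorname{Tr}\rho^BT_U&\le\delta_1/(4a),\\
\mathbb E\operatorname{Tr}\rho^C_X(\mathbb 1-T'_U)&\le\varepsilon'-\delta_2,& \mathbb E\operatorname{Tr}\rho^CT'_U&\le\delta_2/(4a),\\
\mathbb E\operatorname{Tr}\rho^B_X(\mathbb 1-Q_{UV})&\le\varepsilon'-\delta_3,& \mathbb E\operatorname{Tr}\rho^B_UQ_{UV}&\le\delta_3/(4b).
\end{aligned}\tag{8}
$$

For Charlie, apply Lemma 1 with the operator $T'_u$ for a cloud whose codeword is $u$. The square of a test is at most the test, and the other clouds are independent of the transmitted codeword. His expected error is therefore at most
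$$
(\varepsilon'-\delta_2)+2a\cdot\frac{\delta_2}{4a}\le\varepsilon'.
$$

For Bob, define
$$
Z_u=2b\sum_vp(v|u)Q_{uv},\qquad W_u=(\mathbb 1+Z_u)^{-1},\qquad H_{uv}=T_uW_uQ_{uv}W_uT_u .
$$
Both $W_u$ and $H_{uv}$ are tests, and $W_uZ_uW_u=W_u-W_u^2$. Hence
$$
2b\sum_vp(v|u)H_{uv}^2\le T_u(W_u-W_u^2)T_u\le T_u.\tag{9}
$$
Moreover $\mathbb 1-W_u\le Z_u$, so (8) gives
$$
\mathbb E\operatorname{Tr}\rho_X^B(\mathbb 1-W_U)\le\mathbb E\operatorname{Tr}\rho^B_UZ_U\le\delta_3/2.\tag{10}
$$

Apply Lemma 1 with the operator $H_{uv}$ for a satellite whose codeword is $v$ and whose cloud has codeword $u$. The resulting bound is an average over $m$. Fix $m$, and let $(U,V,X)$ be its codewords.

Given $(U,V,X)$, every other satellite in the same cloud has law $p(\cdot|U)$. By (9), these satellites together contribute at most $\mathbb E\operatorname{Tr}\rho^B_XT_U(W_U-W_U^2)T_U$. Every other cloud, with its satellites, is independent of $X$. By (9) and (8), it contributes at most $\delta_1/(4a)$. Bob's expected error is thus at most
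$$
\begin{aligned}
&\mathbb E\operatorname{Tr}\rho_X^B\Big[(\mathbb 1-H_{UV})^2+T_U(W_U-W_U^2)T_U\Big]+\frac{\delta_1}2\\
&\qquad\le2(\varepsilon'-\delta_1)+\delta_3+(\varepsilon'-\delta_3)+\frac{\delta_1}2\ \le\ 3\varepsilon',
\end{aligned}
$$
where we used Lemma 2, (8) and (10). The receivers measure different systems, so the ordinary union bound gives
$$
\mathbb E\,P_{\rm error}\le4\varepsilon'.\tag{11}
$$

**Analysis of the secrecy:** Fix $(m_0,m_s)$. Let $\tau_X,\tau_V,\tau_U$ be the averages over $(m_1,m_d)$ of the states $\rho^C_x,\rho^C_v,\rho^C_u$, evaluated at the codewords of $m$. Then $\tau_X=\rho^C_{m_0,m_s}$, while $\tau_U$ does not depend on $m_s$. We use Lemma 3 twice, with $\theta=\varepsilon''$.

First apply it to $\rho^{UVC}$, for which $\rho^C_{uv}=\rho^C_v$ and $\lambda=2\eta^2c$. The parents are the $J$ clouds of $m_0$, and each satellite has weight at most $\lceil n_d/K\rceil/(n_1n_d)$. By (7),
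$$
\mathbb E\,\tfrac12\|\tau_V-\tau_U\|_1\le\varepsilon''^2+\sqrt{4/3}\,\eta .
$$
Next apply it to $\rho^{VXC}$, for which $\lambda=\frac{34}{33}\eta^2d$. The parents are the $n_1K$ satellites of $(m_0,m_s)$, and each weight is $1/(n_1n_d)$. By (7),
$$
\mathbb E\,\tfrac12\|\tau_X-\tau_V\|_1\le\varepsilon''^2+\sqrt{68/99}\,\eta .
$$
Adding the two bounds gives $\mathbb E\,\frac12\|\rho^C_{m_0,m_s}-\tau_U\|_1\le2\varepsilon''^2+2\eta\le4\varepsilon''^2$. By convexity, the same bound holds with the average (3) in place of $\rho^C_{m_0,m_s}$. The triangle inequality now gives
$$
\mathbb E\,P_{\rm secrecy}(m_0)\le8\varepsilon''^2\le8\varepsilon^8\qquad\text{for every }m_0.\tag{12}
$$

**Expurgation:** Call $m_0$ *exposed* if $P_{\rm secrecy}(m_0)>\varepsilon$. By (12) and Markov's inequality, this has probability at most $\min\{1,8\varepsilon^7\}$.

Fix a letter $x_0$. Change the encoder so that it sends $\rho^A_{x_0}$ whenever $m_0$ is exposed and $m_d>\varepsilon n_d$. Leave both decoders unchanged.

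For an exposed $m_0$, Charlie's states now have the form $(1-t)\rho^C_{x_0}+t\,\xi_{m_s}$, where the $\xi_{m_s}$ are states and $t=\lfloor\varepsilon n_d\rfloor/n_d\le\varepsilon$. Each is within trace distance $t$ of their average. So *every* realization of the modified code satisfies $P_{\rm secrecy}(m_0)\le\varepsilon$ for *every* $m_0$.

Given an exposed $m_0$, the input is changed with probability at most $1-t\le\frac{34}{33}-\varepsilon$. The hypotheses of the theorem give $\varepsilon'\le\min\{\varepsilon^4,\frac19\}$. By (11), the modified code has
$$
\mathbb E\,P_{\rm error}\le4\min\{\varepsilon^4,\tfrac19\}+\big(\tfrac{34}{33}-\varepsilon\big)\min\{1,8\varepsilon^7\}=:g(\varepsilon).
$$

It remains to check that $g(s)\le s$ on $[0,1]$. For $s\ge0.74$ we have $g(s)\le\frac49+\frac{34}{33}-0.74<0.74$. On $[0,0.74]$ we have $8s^7<1$, and $(\frac{34}{33}-s)s^7$ is convex there. Hence $g$ is convex on each of $[0,3^{-1/2}]$ and $[3^{-1/2},0.74]$, and it suffices to check the endpoints:
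$$
g(0)=0,\qquad g(3^{-1/2})<0.53<3^{-1/2},\qquad g(0.74)<0.74 .
$$
Some realization of the modified code therefore has $P_{\rm error}\le\varepsilon$. This proves Theorem 1. ∎

## V. Converse

We use two more textbook facts [24]. First, $F(\rho,\sigma)\ge1-\frac12\|\rho-\sigma\|_1$ for states. Second, by Uhlmann's theorem, for any extension of $\rho$ there is an extension of $\sigma$ whose fidelity with it equals $F(\rho,\sigma)$.

Given a code, take $U=M_0$, $V=(M_0,M_1,M_s)$ and $X=(V,M_d)$, and let $\rho^A_x$ be its input states. It suffices to show that
$$
R_0\le\bar\alpha,\qquad R_1+R_s\le\bar\beta,\qquad \bar\gamma_1\le R_1,\qquad \bar\gamma_2\le R_d,\tag{13}
$$
because each inequality in (5) is one of these or a sum of two of them.

For the first two bounds, use the decoders as tests, as in [7]. The test that accepts when a receiver's estimate of $M_0$ equals $U$ accepts the true state with probability at least $1-\varepsilon$. It accepts the product of the marginals with probability at most $1/n_0$. Likewise, the test that accepts when Bob's output equals $V$ accepts $\rho^{UVB}$ with probability at least $1-\varepsilon$, and $\rho^{V-U-B}$ with probability at most $1/(n_1n_s)$.

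The last bound holds without smoothing, since $\rho^C_x\le n_d\,\rho^C_v$ for $x=(v,m_d)$.

For the third bound, let $\tau=\rho^{M_s}\otimes\rho^{M_0C}$. Secrecy and (3) give $\frac12\|\rho^{M_0M_sC}-\tau\|_1\le\varepsilon$. Hence $\tau$ has an extension $\tau'$ with $F(\tau',\rho^{M_0M_1M_sC})\ge1-\varepsilon$, so that the purified distance is at most $\sqrt{2\varepsilon}$. Dephasing the message registers preserves both this bound and the marginal $\tau$. Once $M_1$ is classical, each of its blocks is at most their sum, and so
$$
\tau'\le\mathbb 1^{M_1}\otimes\tau=n_1\,\rho^{M_1}\otimes\rho^{M_s}\otimes\rho^{M_0C}.
$$
After $M_0$ is copied into $U$, the right side is $n_1\rho^{V-U-C}$. Thus $\bar\gamma_1\le R_1$, which proves Theorem 2. ∎

## VI. Conclusion

The achievability region of [11] follows from an ordinary three-layer random code with one measurement per receiver. The shorter analysis is also sharper. Before expurgation, the expected error is at most $4\varepsilon'$, compared with $3\varepsilon'+2\sqrt{\varepsilon'}$ in [11]. The expected distance of Charlie's state from a state independent of $m_s$ is at most $2\varepsilon''^2+2\eta$, compared with $4\varepsilon''+2\eta$. These margins allow the expurgation to cover every common message and the whole range of parameters.

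## Appendix: Proof of Lemmas

**Proof of Lemma 1.** Since $S^{1/2}\Lambda_iS^{1/2}=\omega_i$,
$$
0\le\big\|S^{1/4}(\Lambda_i-H_i)S^{1/4}\big\|_2^2=\operatorname{Tr}\omega_i\Lambda_i-2\operatorname{Tr}\omega_iH_i+\operatorname{Tr}\big[(S^{1/2}H_i)^2\big].
$$
By Cauchy–Schwarz, the last term is at most $\operatorname{Tr}SH_i^2$. Summing over $i$ gives
$$
1-\sum_i\operatorname{Tr}\omega_i\Lambda_i\le\sum_i\operatorname{Tr}\omega_i\Big[\mathbb 1-2H_i+\sum_jH_j^2\Big],
$$
which is the claim. ∎

**Proof of Lemma 2.** For a test $\Gamma$ and any operator $Y$, expanding both sides gives
$$
|\mathbb 1-\Gamma Y|^2+Y^\dagger(\Gamma-\Gamma^2)Y=(\mathbb 1-\Gamma)+(\mathbb 1-Y)^\dagger\Gamma(\mathbb 1-Y)\le(\mathbb 1-\Gamma)+|\mathbb 1-Y|^2 .
$$
Add these inequalities for the five pairs
$$
(\Gamma,Y)=(T,WQWT),\quad (W,QWT),\quad (Q,WT),\quad (W,T),\quad (T,\mathbb 1).
$$
The squared moduli telescope, leaving $(\mathbb 1-TWQWT)^2$ on the left. The five terms $Y^\dagger(\Gamma-\Gamma^2)Y$ are positive semidefinite. Keep the fourth and drop the others. ∎

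**Proof of Lemma 3.** *Step 1: smoothing.* Take $\rho'$ as in Definition 2, and dephase $V$ on both sides of (2). This does not lower the fidelity with $\rho^{UVC}$. We may thus assume that
$$
\rho'=\sum_{u,v}p'(u,v)\,|u,v\rangle\langle u,v|\otimes\rho'_{uv},\qquad \rho'_{uv}\le\lambda\rho_u,
$$
where $\rho'_{uv}$ is a state if $p'(u,v)>0$ and is zero otherwise. Put $f_{uv}=F(\rho_{uv},\rho'_{uv})$. By Cauchy–Schwarz,
$$
1-\theta^2\le\Big(\sum_{u,v}\sqrt{p(u,v)p'(u,v)}\,f_{uv}\Big)^2\le\sum_{u,v}p(u,v)f_{uv}^2.\tag{14}
$$

*Step 2: decomposition.* Fix $(u,v)$ and write $f=f_{uv}$. By the polar decomposition, there is a unitary $O$ with $\operatorname{Tr}\sqrt{\rho_{uv}}\sqrt{\rho'_{uv}}\,O=f$. The operator $G=f\sqrt{\rho'_{uv}}\,O$ satisfies
$$
\operatorname{Tr}\sqrt{\rho_{uv}}\,G=\|G\|_2^2=f^2,\qquad GG^\dagger\le\lambda f^2\rho_u .
$$
In particular, the range of $G$ lies in the support of $\rho_u$, and $\|\rho_u^{-1/2}G\|_\infty^2\le\lambda f^2$. Define
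$$
\Delta_{uv}=(\sqrt{\rho_{uv}}-G)(\sqrt{\rho_{uv}}-G)^\dagger,\qquad Y_{uv}=\rho_u^{-1/2}G\,(2\sqrt{\rho_{uv}}-G)^\dagger .
$$
Expanding the products gives
$$
\rho_{uv}=\operatorname{Re}\big(\sqrt{\rho_u}\,Y_{uv}\big)+\Delta_{uv},\qquad \|\Delta_{uv}\|_1=1-f^2,\qquad \|Y_{uv}\|_2^2\le\lambda f^2(4-3f^2)\le\frac{4\lambda}3.\tag{15}
$$

*Step 3: variance.* Let $Y_l$ and $\Delta_l$ be these operators at $(U_{\pi(l)},V_l)$, each minus its conditional mean given $U_1,\dots,U_N$. By (15), the operator in the lemma equals
$$
\sum_{j=1}^N\operatorname{Re}\Big(\sqrt{\rho_{U_j}}\sum_{l:\,\pi(l)=j}w_lY_l\Big)+\sum_lw_l\Delta_l .
$$
By (14), (15) and the triangle inequality, the last sum has expected trace norm at most $2\theta^2$.

For the first sum, use $\|\operatorname{Re}(\sqrt{\rho_u}\,Y)\|_1\le\|Y\|_2$. The $Y_l$ are conditionally independent and centered, so their Hilbert–Schmidt variances add. Each variance is at most $4\lambda/3$. The expected trace norm of the first sum is therefore at most
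$$
\sum_{j=1}^N\Big(\frac{4\lambda}3\sum_{l:\,\pi(l)=j}w_l^2\Big)^{1/2}\le\Big(\frac{4\lambda N}3\sum_lw_l^2\Big)^{1/2}\le2\sqrt{\lambda Nw/3}.
$$
Adding the two bounds and halving proves the lemma. ∎

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, pp. 1355–1387, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, pp. 339–348, 1978.

[3] S. Watanabe and Y. Oohama, "The optimal use of rate-limited randomness in broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 61, pp. 983–995, 2015.

[4] Y.-K. Chia and A. El Gamal, "Three-receiver broadcast channels with common and confidential messages," *IEEE Trans. Inf. Theory*, vol. 58, pp. 2748–2765, 2012.

[5] N. Cai, A. Winter, and R. W. Yeung, "Quantum privacy and quantum wiretap channels," *Probl. Inf. Transm.*, vol. 40, pp. 318–336, 2004.

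[6] I. Devetak, "The private classical capacity and quantum capacity of a quantum channel," *IEEE Trans. Inf. Theory*, vol. 51, pp. 44–55, 2005.

[7] L. Wang and R. Renner, "One-shot classical-quantum capacity and hypothesis testing," *Phys. Rev. Lett.*, vol. 108, 200501, 2012.

[8] M. M. Wilde, "Position-based coding and convex splitting for private communication over quantum channels," *Quantum Inf. Process.*, vol. 16, 264, 2017.

[9] A. Anshu, R. Jain, and N. A. Warsi, "One shot entanglement assisted classical and quantum communication over noisy quantum channels: A hypothesis testing and convex split approach," arXiv:1702.01940, 2017.

[10] A. Anshu, V. K. Devabathini, and R. Jain, "Quantum communication using coherent rejection sampling," *Phys. Rev. Lett.*, vol. 119, 120506, 2017.

[11] F. Salek, M.-H. Hsieh, and J. R. Fonollosa, "Publicness, privacy and confidentiality in the single-serving quantum broadcast channel," arXiv:1903.04463. All comparisons refer to the version of March 2019.

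[12] H.-C. Cheng, "Simple and tighter derivation of achievability for classical communication over quantum channels," arXiv:2208.02132, 2022.

[13] S. Beigi and A. Gohari, "Quantum achievability proof via collision relative entropy," *IEEE Trans. Inf. Theory*, vol. 60, pp. 7980–7986, 2014.

[14] M. M. Wilde, "Quantum simultaneous decoding via pretty-good measurements of tilted states," arXiv:2610.15955, 2026.

[15] P. Sen, "Inner bounds via simultaneous decoding in quantum network information theory," arXiv:1806.07276, 2018.

[16] Y.-C. Shen, L. Gao, and H.-C. Cheng, "Optimal second-order rates for quantum soft covering and privacy amplification," *IEEE Trans. Inf. Theory*, vol. 70, p. 5077, 2024.

[17] M. M. Wilde, "Convex splitting by binary quantum hypothesis testing," arXiv:2611.25496, 2026.

[18] H. Barnum and E. Knill, "Reversing quantum dynamics with near-optimal quantum and classical fidelity," *J. Math. Phys.*, vol. 43, pp. 2097–2106, 2002.

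[19] I. Savov and M. M. Wilde, "Classical codes for quantum broadcast channels," arXiv:1111.3645, 2011.

[20] P. Sen, "Achieving the Han–Kobayashi inner bound for the quantum interference channel by sequential decoding," arXiv:1109.0802, 2011.

[21] J. Gao, "Quantum union bounds for sequential projective measurements," arXiv:1410.5688, 2014.

[22] R. Renner, *Security of Quantum Key Distribution*, Ph.D. thesis, ETH Zurich, 2005.

[23] B. Regula and M. Tomamichel, "Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification," arXiv:2603.04493, 2026.

[24] M. Tomamichel, *Quantum Information Processing with Finite Resources: Mathematical Foundations*. Springer, 2016.
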